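# A Short Proof of the Clipping Bias Bounds for Differentially-Private SGD

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiao, Xiang, Wang and Devadas bounded the utility loss of Differentially-Private Stochastic Gradient Descent (DP-SGD) with clipped or normalized per-sample gradients, assuming a smooth loss and bounded sampling noise. We derive both of their bounds from the usual descent estimate and a one-line inequality. The inequality compares a processed gradient with a fixed multiple of the raw one. The two are collinear, so only the length of the stochastic gradient has to be analyzed.**

The proof keeps the original hypotheses and step size and gives stronger conclusions. For clipping, the additive bias term of the original bound can be deleted. For normalization, the bias drops from $15\tau$ to the optimal $\tau$, where $\tau^2$ bounds the sampling noise.

## 1. Introduction

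DP-SGD [2] limits the influence of each sample by rescaling its gradient before noise is added. Different samples are rescaled by different factors, so the expected update need not point along the true gradient. The main result of Xiao, Xiang, Wang and Devadas [1] quantifies the resulting loss.

Write $r_k=\|\nabla F(w_{k-1})\|$, and let $\mathbb P_k$ be the fraction of per-sample gradients at $w_{k-1}$ with norm below the threshold $c$. With the remaining notation as in Section 2.1, put

$$R=\sqrt{\frac{2\beta F(w_0)(2+\sigma^2d)}{T}}.$$

For normalized DP-SGD, [1, Theorem 3.1] states

$$\mathbb E\big[\min_k r_k\big]\le 4R+15\tau. \tag{1}$$

For clipped DP-SGD, [1, Theorem 3.2] states

$$\mathbb E\Big[\min_k\Big(\mathbb P_kr_k^2+\Big(\frac{c(1-\mathbb P_k)}4-\tau\sqrt{1-\mathbb P_k}\Big)r_k\Big)\Big]<cR+\frac{15c\tau}{4T}\sum_{k=1}^T\mathbb E\sqrt{1-\mathbb P_k}. \tag{2}$$

Both require a lower bound on the inner product of the true gradient with the expected processed gradient. For (1), the original proof distinguishes two cases by the ratio of gradient to noise, estimates a quotient in each, and then chooses the dividing ratio.

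The proof of (2) builds on that argument. It splits the inner product into clipped and unclipped parts. For the unclipped part, it moves the noise to the complementary event and applies Hölder's inequality. For the clipped part, it uses the two-case estimate and Hölder's inequality again.

### 1.1. Our Contribution

We replace these steps by Lemma 2.1, whose proof is one line. The lemma has a free scalar $\lambda$, and each bound comes from one value of it.

1) **Normalization.** The value $\lambda=1/r_k$ gives (1) with right-hand side $R+\tau$ (Theorem 3.1).

2) **Clipping.** The value $\lambda=1$ gives (2) without the factor $1/4$ on the left and without the sum on the right (Theorem 3.2). This takes two displayed lines and does not use the normalized case.

No comparison of gradient size with noise size is needed, and no random quantity appears in a denominator. The complete proof consists of Lemma 2.1 and Appendices A and B, and it invokes no result from the papers cited. Section 3.3 records two by-products that the proof does not need.

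### 1.2. Related Works

**Clipped SGD Analysis**: Bounding the clipping bias by the expected excess length $\mathbb E(\|g\|-c)_+$ is a standard device; see, e.g., [3, Lemma 6.4]. The closest argument to ours is that of Mukherjee and Liu [4, Proposition 2], whose first step is the case $\lambda=1$ of Lemma 2.1 for clipping. They then use an almost-sure bound on the noise, which is not available in the setting of [1].

For quantile clipping, Merad and Gaïffas [5, Lemma 2] compare the expected clipped gradient with a rescaled true gradient. Shulgin and Richtárik [6] apply that lemma to non-convex DP-SGD. The use of Hölder's inequality on the clipping event appears in both [1] and [5], and we keep one such step. What we add is that the excess-length bound, centered at the true gradient norm, already implies all of (2), and that a free multiplier makes the same line cover normalization. We know of no earlier proof of (2) other than the original.

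Koloskova, Hendrikx and Stich [7] show that the worst-case bias has order $\min\{\tau,\tau^2/c\}$. Their bounds do not involve $\mathbb P_k$. For $c\gg\tau$ their bias term is smaller than that of our Corollary 3.3.

**Normalized SGD Analysis**: The two-case estimate is of the kind used by Cutkosky and Mehta [8]. Later analyses, such as [9], [10], have the better constants given by the now standard inequality $\langle a,g/\|g\|\rangle\ge\|a\|-2\|g-a\|$. That inequality already yields a short proof of (1) with bias $2\tau$. For normalization, our gain over it is therefore the optimal constant and a proof shared with clipping. The main simplification concerns (2).

A bias of order $\tau$ is known to be unavoidable [11]. The constant $1$ parallels the classical fact that a median lies within one standard deviation of the mean [12].

## 2. DP-SGD and Rescaled Gradients

### 2.1. Preliminaries and Notations

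**Empirical Risk Minimization**: The objective is $F(w)=\frac1n\sum_{i=1}^nf(w,x_i,y_i)$ on $\mathbb R^d$, with each summand differentiable in $w$. Norms are Euclidean. We take $F\ge0$, as the proofs in [1] do when they discard $F(w_T)$. We also take $F(w_0)>0$, since otherwise the initial point $w_0$ is already a global minimizer.

**Definition 2.1** (Smoothness). *For $\beta>0$, we call $F$ $\beta$-smooth if $\nabla F$ is $\beta$-Lipschitz.*

Integrating the gradient of such a function along a segment gives

$$F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\tfrac\beta2\|u\|^2. \tag{3}$$

**DP-SGD**: Each per-sample gradient passes through a map $h$, where $h(0)=0$ and, for $v\neq0$,

$$h(v)=v\cdot\min\{1,c/\|v\|\}\quad\text{(clipping)}\qquad\text{or}\qquad h(v)=v/\|v\|\quad\text{(normalization)}.$$

For normalization we set $c=1$, so that $\|h(v)\|\le c$ in both cases. At iteration $k=1,\dots,T$, each sample joins the batch $S_k$ independently with probability $q\ge1/n$, and

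$$G_k=\sum_{i\in S_k}h\big(\nabla f(w_{k-1},x_i,y_i)\big),\qquad w_k=w_{k-1}-\eta(G_k+\Delta_k).$$

The privacy noise $\Delta_k$ is independent of the batch and of the past. It has mean zero and satisfies $\mathbb E\|\Delta_k/(nq)\|^2=c^2\sigma^2d$. The step size is

$$\eta=\frac1{nqc}\sqrt{\frac{2F(w_0)}{\beta T(2+\sigma^2d)}}. \tag{4}$$

The statements in [1] give only the order of $\eta$. The value (4) is the one chosen in their proofs.

### 2.2. Observation from Collinearity

Fix $w$, and let $g=\nabla f(w,x_i,y_i)$ for a uniformly random index $i$. Set

$$a=\mathbb Eg=\nabla F(w),\qquad r=\|a\|,\qquad X=\|g\|,\qquad \mathbb P=\Pr(X<c),\qquad A=\langle a,\mathbb Eh(g)\rangle.$$

We write $r_k,\mathbb P_k,A_k$ for the values of $r,\mathbb P,A$ at $w=w_{k-1}$.

**Lemma 2.1.** *For every real $\lambda$,*

$$A\ \ge\ \lambda r^2-r\,\mathbb E\big|\,\|h(g)\|-\lambda X\,\big|.$$

*Proof.* Since $\mathbb Eg=a$,

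$$A=\lambda r^2+\mathbb E\langle a,h(g)-\lambda g\rangle\ge\lambda r^2-r\,\mathbb E\|h(g)-\lambda g\|,$$

and $\|h(g)-\lambda g\|=\big|\|h(g)\|-\lambda X\big|$ because $h(g)$ is a non-negative multiple of $g$. □

## 3. Theoretical Analysis of the Bias

Our only assumption on the per-sample gradients is the one made in [1].

**Assumption 3.1** (Bounded Sampling Noise). *At every $w$, we have $\mathbb E\|g-\nabla F(w)\|^2\le\tau^2$.*

### 3.1. Normalized DP-SGD

**Theorem 3.1.** *Let $F$ be $\beta$-smooth and let Assumption 3.1 hold. With step size (4), normalized DP-SGD satisfies*

$$\mathbb E\Big[\min_{1\le k\le T}\|\nabla F(w_{k-1})\|\Big]<\sqrt{\frac{2\beta F(w_0)(2+\sigma^2d)}T}+\tau.$$

*Proof.* See Appendix A. □

The right-hand side is $R+\tau\le4R+15\tau$, so (1) follows.

### 3.2. Clipped DP-SGD

**Theorem 3.2.** *Let $F$ be $\beta$-smooth and let Assumption 3.1 hold. With any threshold $c>0$ and step size (4), clipped DP-SGD satisfies*

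$$\mathbb E\Big[\min_{1\le k\le T}\Big(\mathbb P_kr_k^2+\big(c(1-\mathbb P_k)-\tau\sqrt{1-\mathbb P_k}\big)r_k\Big)\Big]<\sqrt{\frac{2\beta c^2F(w_0)(2+\sigma^2d)}T}. \tag{5}$$

*Proof.* See Appendix B. □

The right-hand side is $cR$. Replacing $c(1-\mathbb P_k)$ by $c(1-\mathbb P_k)/4$ can only lower the left side, and the sum in (2) is non-negative. Hence (2) follows, including its strict inequality.

### 3.3. Implications and Tightness

Removing the sum from (2) does not remove the bias, which remains in the term $-\tau\sqrt{1-\mathbb P_k}\,r_k$. Because of that term, neither (2) nor (5) controls $r_k$ when $c\le\tau$ and every gradient is clipped. A third value of $\lambda$ covers this regime.

**Corollary 3.3.** *In the setting of Theorem 3.2, if $\tau>0$, then*

$$\mathbb E\big[\min_kr_k\big]<\tau+\max\{1,c/\tau\}\,R.$$

*Proof.* See Appendix C. □

Thus clipping at any threshold $c\le\tau$ has the same guarantee as normalization.

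A variant of the two-sample example in [1, Section 3.1] shows that the coefficient of $\tau$ is optimal. Take $d=1$, $n=2$, $q=1$, $\sigma=0$ and the losses $(w\pm\tau)^2/2$. Then $\nabla F(w)=w$, and Assumption 3.1 holds with equality.

Start at $w_0=\tau-s$ with $0<s<\tau$. The per-sample gradients are $2\tau-s$ and $-s$. They cancel after normalization, and also after clipping at any $c\le s$. So $r_k=\tau-s$ for all $k$, while $R\to0$ as $T\to\infty$. Letting $s\to0$ rules out any coefficient below $1$ in Theorem 3.1, and any such coefficient independent of $c$ in Corollary 3.3.

## 4. Conclusion and Prospects

Both bias bounds of [1] follow from the fact that clipping and normalization preserve the direction of each gradient. The proof uses Assumption 3.1 only through the weaker condition $\mathbb E(\|g\|-\|\nabla F(w)\|)^2\le\tau^2$. It would be interesting to measure this scalar quantity under the noise reduction methods proposed in [1].

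## Appendix A. Proof of Theorem 3.1

**Two facts common to both algorithms.** The reverse triangle inequality gives $|X-r|\le\|g-a\|$, so

$$\mathbb E(X-r)^2\le\tau^2. \tag{6}$$

The second fact is the usual descent estimate, which [1] also uses. Put $\eta'=nq\eta$ and condition on $w_{k-1}$. The step $\eta(G_k+\Delta_k)$ has mean $\eta'\,\mathbb Eh(g)$. Its second moment is less than $\eta'^2c^2(2+\sigma^2d)$, because $\Delta_k$ is independent and centered, $\|G_k\|\le c|S_k|$, and

$$\mathbb E|S_k|^2=(nq)^2+nq(1-q)<2(nq)^2.$$

In particular the iterates have finite second moments, so the expectations below are finite. By (3),

$$\mathbb EF(w_k)<\mathbb EF(w_{k-1})-\eta'\,\mathbb EA_k+\tfrac\beta2\eta'^2c^2(2+\sigma^2d).$$

Summing over $k$, using $F\ge0$ and substituting (4), we get

$$\mathbb E\big[\min_kA_k\big]\le\frac1T\sum_{k=1}^T\mathbb EA_k<\frac{F(w_0)}{\eta'T}+\frac{\beta\eta'c^2(2+\sigma^2d)}2=cR. \tag{7}$$

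**Normalization.** If $r>0$, Lemma 2.1 with $\lambda=1/r$ and (6) give

$$A\ge r-r\,\mathbb E|1-X/r|=r-\mathbb E|r-X|\ge r-\tau.$$

(A sample with $g=0$ contributes $0$ to the expectation in the lemma, which is at most $|1-X/r|$.) If $r=0$, then $A=0\ge r-\tau$ as well. Substituting into (7) with $c=1$ proves the theorem. □

## Appendix B. Proof of Theorem 3.2

Let $I$ be the indicator of $X\ge c$. Then $\mathbb EI=1-\mathbb P$ and $\big|\|h(g)\|-X\big|=(X-c)I$. Apply Lemma 2.1 with $\lambda=1$, write $X-c=(r-c)+(X-r)$, and use the Cauchy–Schwarz inequality with (6):

$$\begin{aligned}
A&\ge r^2-r\,\mathbb E[(X-c)I]=r^2-r(r-c)(1-\mathbb P)-r\,\mathbb E[(X-r)I]\\
&\ge\mathbb Pr^2+\big(c(1-\mathbb P)-\tau\sqrt{1-\mathbb P}\big)r.
\end{aligned}$$

Substituting into (7) proves the theorem. □

## Appendix C. Proof of Corollary 3.3

Take $\lambda=c/\max\{r,c\}$, so that $\lambda r=\min\{r,c\}$. We claim that

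$$|\min\{X,c\}-\lambda X|\le\lambda|X-r|.$$

If $r\le c$, this reads $(X-c)_+\le|X-r|$, which holds. If $r>c$, it holds because $\min\{X,c\}$ lies between $\lambda X$ and $c=\lambda r$.

Lemma 2.1 and (6) now give

$$A\ge\min\{r,c\}\,(r-\tau)\ge\min\{\tau,c\}\,(r-\tau),$$

where the second step uses that $t\mapsto\min\{t,c\}$ is non-decreasing. Substitute into (7) and divide by $\min\{\tau,c\}$. □
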